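\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{expl}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\dom}{\operatorname{dom}}

\title{A short proof of the weak and strong convergence of an inertial
proximal method for bilevel monotone equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the weak convergence theorem of Balhag, Mazgouri and
Th\'era for an inertial proximal method applied to bilevel equilibrium problems
in Hilbert spaces. For an inertial parameter $\alpha\in[0,\frac13]$, the
difference operator of the method is a convex combination of the backward
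differentiation formulas of orders one and two. This gives an exact identity for
a sum of two squared distances, which replaces the usual analysis of a second
order recursive inequality. The same identity yields their two strong
convergence theorems. The weak convergence proof also covers the value
$\alpha=\frac13$, which they exclude, and a saddle point example shows that no
larger value is admissible.
\end{abstract}

\noindent\textbf{Key words.} Bilevel equilibrium problem; monotone bifunction;
inertial proximal algorithm; Fitzpatrick transform; $G$-stability.

\bigskip

Consider a real Hilbert space $H$, a nonempty closed convex set $K\subset H$ and
two bifunctions $f,g:K\times K\to\R$. The equilibria of $f$, in the sense of
Blum and Oettli \cite{BO}, form the set
\[
S_f:=\{x\in K: f(x,y)\ge0\ \ \forall y\in K\}.
\]
Minimizers, saddle points and solutions of variational inequalities can all be
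described in this way. The bilevel equilibrium problem uses $g$ to select among
these equilibria. It asks for $\bar x\in S_f$ with
\begin{equation}\tag{$BEP$}
g(\bar x,y)\ge0,\quad\forall y\in S_f .
\end{equation}
Its solution set will be written $S$.

Moudafi \cite{Mou} approached $(BEP)$ by a penalized proximal iteration, and
proved convergence under an assumption on the decay of $\|x_{n+1}-x_n\|$. Chbani
and Riahi \cite{CR} replaced that assumption by a summability condition on the
data, modelled on the one of Attouch, Czarnecki and Peypouquet \cite{ACP}.
Balhag, Mazgouri and Th\'era \cite{BMT} then added the inertial term of Alvarez
and Attouch \cite{AA}, which led to the following method.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm} $(IPA)$ \cite{BMT}.
\smallskip\hrule\smallskip
\noindent\textbf{Data:} points $x_0,x_1\in K$, a number $\alpha\in[0,1]$, step
sizes $\lambda_n>0$ and penalty parameters $\beta_n>0$.
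\smallskip\hrule\smallskip
\noindent\textbf{Step $n\ge1$:} with $y_n:=x_n+\alpha(x_n-x_{n-1})$, let
$x_{n+1}\in K$ satisfy
\begin{equation}\label{algo}
\beta_nf(x_{n+1},y)+g(x_{n+1},y)
+\frac1{\lambda_n}\langle x_{n+1}-y_n,\,y-x_{n+1}\rangle\ge0,
\quad\forall y\in K.
\end{equation}
\hrule\medskip

The main result of \cite{BMT}, its Theorem~1, states that $\{x_n\}$ converges
weakly to a point of $S$ if $0\le\alpha<\frac13$, $\liminf\lambda_n>0$,
$\beta_n\to+\infty$ and the geometric condition \eqref{geo} below holds. The
proof follows the pattern of \cite{AA}. For $u\in S$, it derives a second order
recursive inequality for $a_n=\|x_n-u\|^2$. A geometric recursion then gives
boundedness, and three series are shown in turn to converge:
\[
\sum_n\|x_n-x_{n-1}\|^2,\qquad \sum_n\lambda_n\beta_nf(u,x_{n+1}),\qquad
\sum_n[a_n-a_{n-1}]_+ .
\]
The last one requires a lemma on real sequences. The later papers
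\cite{BMRT,MRT}, which treat splitting versions of the method, also rest on a
second order inequality and a lemma of this kind.

Our proof needs none of these steps. It starts from the decomposition
\begin{equation}\label{split}
x_{n+1}-y_n=(1-3\alpha)(x_{n+1}-x_n)+\alpha(3x_{n+1}-4x_n+x_{n-1}).
\end{equation}
The two differences on the right are those of the implicit Euler method and of
the two-step backward differentiation formula (BDF2). Their weights are
nonnegative exactly when $0\le\alpha\le\frac13$. Each difference satisfies a
classical energy identity. For BDF2 this is the identity behind $G$-stability in
the sense of Dahlquist \cite{Dah}; see \cite[Section V.6]{HW}, and \cite{Emm} for
its use with monotone operators. Adding the two identities produces a sum of
squared distances that decreases up to a summable error. Its convergence gives
everything that Opial's argument \cite{Opi} requires.

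In this way we prove the weak convergence theorem for $0\le\alpha\le\frac13$
(Theorem~\ref{weak}). We then obtain the two strong convergence theorems of
\cite{BMT}, also under weaker hypotheses (Theorems~\ref{strong1}
and~\ref{strong2}). Apart from basic facts about the weak topology, the only
result used without proof is the subdifferential sum rule, which is part of the
setting of \cite{BMT} as well. We finish with an example showing that the range
of $\alpha$ in Theorem~\ref{weak} is optimal.

\section{Background and two lemmata}

\begin{defi}
Let $h:K\times K\to\R$ and $\rho\ge0$. We say that $h$ is
\begin{itemize}
\item[(i)] an \emph{equilibrium bifunction} if, for every $x\in K$, the function
$h(x,\cdot)$ is convex, lower semicontinuous and vanishes at $x$;
\item[(ii)] \emph{$\rho$-monotone} if $h(x,y)+h(y,x)\le-\rho\|x-y\|^2$ on
$K\times K$; this is called \emph{monotone} when $\rho=0$ and \emph{strongly
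monotone} when $\rho>0$;
\item[(iii)] \emph{upper hemicontinuous} if
$\limsup_{t\searrow0}h(x+t(z-x),y)\le h(x,y)$ for all $x,y,z\in K$.
\end{itemize}
\end{defi}

By convexity, $K$ is weakly closed and the functions $h(x,\cdot)$ in (i) are
weakly lower semicontinuous. For a convex set $C$ and $u\in C$, the support
function and the normal cone are
\[
\sigma_C(q):=\sup_{x\in C}\langle q,x\rangle,\qquad
N_C(u):=\{q\in H:\sigma_C(q)=\langle q,u\rangle\}.
\]
The Fitzpatrick transform of $f$ is
$\mathcal F_f(u,q):=\sup_{x\in K}\{\langle q,x\rangle+f(x,u)\}$.

We use the sum rule of Attouch and Brezis \cite{AB}: if
$\varphi,\psi:H\to\R\cup\{+\infty\}$ are proper, convex and lower
semicontinuous, and $\R_+(\dom\varphi-\dom\psi)$ is a closed linear subspace,
then $\partial(\varphi+\psi)=\partial\varphi+\partial\psi$.

The first lemma is Minty's, see \cite{BO}. We include its standard proof.

\begin{lem}\label{minty}
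Let $h$ be an upper hemicontinuous equilibrium bifunction, let $C\subset K$ be
convex and let $x\in C$. If $h(y,x)\le0$ for all $y\in C$, then $h(x,y)\ge0$ for
all $y\in C$.
\end{lem}

\begin{proof}
For $y\in C$ and $0<t<1$, put $z_t:=x+t(y-x)\in C$. Then
\[
0=h(z_t,z_t)\le t\,h(z_t,y)+(1-t)h(z_t,x)\le t\,h(z_t,y).
\]
Divide by $t$ and let $t\searrow0$.
\end{proof}

The second lemma is purely algebraic. Given a sequence $\{x_n\}$ in $H$ and a
point $u\in H$, we set $d_n:=x_n-x_{n-1}$, $y_n:=x_n+\alpha d_n$ and
\begin{align*}
E_n&:=(1-2\alpha)\|x_n-u\|^2+\alpha\|x_n+d_n-u\|^2,\\
D_n&:=(1-3\alpha)\|d_{n+1}\|^2+\alpha\|d_{n+1}-d_n\|^2 .
\end{align*}
For $0\le\alpha\le\frac13$ we have $E_n\ge\frac13\|x_n-u\|^2$ and $D_n\ge0$.

\begin{lem}\label{identity}
For every $n\ge1$,
\[
2\langle x_{n+1}-y_n,\,x_{n+1}-u\rangle=E_{n+1}-E_n+D_n .
\]
\end{lem}

\begin{proof}
With $a=x_{n+1}-u$, $b=x_n-u$ and $c=x_{n-1}-u$, expanding the squares gives
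\begin{align*}
2\langle a-b,a\rangle&=\|a\|^2-\|b\|^2+\|a-b\|^2,\\
2\langle 3a-4b+c,a\rangle&=\bigl(\|a\|^2+\|2a-b\|^2\bigr)
-\bigl(\|b\|^2+\|2b-c\|^2\bigr)+\|a-2b+c\|^2 .
\end{align*}
Add these lines with the weights $1-3\alpha$ and $\alpha$, and use
\eqref{split}.
\end{proof}

\begin{rem}
In terms of $a_n=\|x_n-u\|^2$, one has
$E_n=a_n-\alpha a_{n-1}+2\alpha\|d_n\|^2$. In this form the quantity goes back to
\cite{AA}, and it appears in the proof of \cite[Theorem 3]{BMT}. There, bounds on
$a_n$ are recovered from it by recursion. Writing it as a sum of squares is what
makes the recursions unnecessary. The term $\alpha\|d_{n+1}-d_n\|^2$, which those
proofs lose through Young's inequality, will handle the case $\alpha=\frac13$.
\end{rem}

\section{The main results}

The following assumptions are in force throughout this section:
\begin{itemize}
\item $f$ and $g$ are monotone, upper hemicontinuous equilibrium bifunctions;
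\item $S\ne\emptyset$, and $\R_+(K-S_f)$ is a closed linear subspace of $H$;
\item $\{x_n\}$ is a sequence in $K$ satisfying \eqref{algo}.
\end{itemize}
These are the assumptions used in \cite{BMT}, except that we do not require
$g(y,\cdot)$ to be subdifferentiable at $y$ for every $y\in K$. We fix $\rho\ge0$
such that $g$ is $\rho$-monotone. For weak convergence, simply take $\rho=0$.

By monotonicity and Lemma~\ref{minty},
\begin{equation}\label{dual}
S_f=\{u\in K: f(x,u)\le0\ \ \forall x\in K\},
\end{equation}
so $S_f$ is closed and convex. Each $u\in S$ minimizes the sum of $g(u,\cdot)$,
extended by $+\infty$ outside $K$, and the indicator function of $S_f$. The sum
rule therefore provides $p\in N_{S_f}(u)$ with
\begin{equation}\label{mult}
-g(u,x)\le\langle p,x-u\rangle,\quad\forall x\in K.
\end{equation}

The geometric condition of \cite{BMT}, which we assume only where stated, is that
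for all $u\in S_f$ and $p\in N_{S_f}(u)$,
\begin{equation}\label{geo}
\sum_{n=1}^{+\infty}\varepsilon_n<+\infty,\quad\text{where}\quad
\varepsilon_n:=\lambda_n\beta_n\left[\mathcal F_f\Bigl(u,\frac{2p}{\beta_n}\Bigr)
-\sigma_{S_f}\Bigl(\frac{2p}{\beta_n}\Bigr)\right].
\end{equation}
By the definitions of $\mathcal F_f$ and $N_{S_f}(u)$,
\begin{equation}\label{eps}
\varepsilon_n=\lambda_n\sup_{x\in K}
\bigl\{\beta_nf(x,u)+2\langle p,x-u\rangle\bigr\},
\end{equation}
and the choice $x=u$ shows that $\varepsilon_n\ge0$.

\subsection{Weak convergence analysis}

\begin{lem}\label{estimate}
Let $u\in S$ and let $p\in N_{S_f}(u)$ satisfy \eqref{mult}. Then, for $n\ge1$,
\begin{equation}\label{key}
E_{n+1}-E_n+D_n+2\rho\lambda_n\|x_{n+1}-u\|^2
\le\lambda_n\bigl[\beta_nf(x_{n+1},u)-2g(u,x_{n+1})\bigr]\le\varepsilon_n .
\end{equation}
\end{lem}

\begin{proof}
By Lemma~\ref{identity}, inequality \eqref{algo} with $y=u$ reads
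\[
E_{n+1}-E_n+D_n\le2\lambda_n\beta_nf(x_{n+1},u)+2\lambda_ng(x_{n+1},u).
\]
The first inequality in \eqref{key} follows, since $f(x_{n+1},u)\le0$ by
\eqref{dual} and $g$ is $\rho$-monotone. The second follows from \eqref{mult} and
\eqref{eps}.
\end{proof}

\begin{coro}\label{cor}
Assume \eqref{geo} and $0\le\alpha\le\frac13$. Then $d_n\to0$, and
$\|x_n-u\|$ converges for every $u\in S$.
\end{coro}

\begin{proof}
By \eqref{key}, the nonnegative sequence $E_n+\sum_{k\ge n}\varepsilon_k$
decreases by at least $D_n$ at step $n$. Hence $E_n$ converges, $\{x_n\}$ is
bounded and $D_n\to0$.

If $\alpha<\frac13$, this gives $d_n\to0$ directly. If $\alpha=\frac13$, it gives
$d_{n+1}-d_n\to0$, so that $x_{n+m}-x_n-md_n\to0$ for each fixed $m\ge1$. Thus
$\limsup\|d_n\|\le\frac2m\sup_k\|x_k\|$ for every $m$, and again $d_n\to0$.

Finally,
$(1-\alpha)\|x_n-u\|^2=E_n-\alpha\langle d_n,\,2(x_n-u)+d_n\rangle$ converges.
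\end{proof}

\begin{theo}\label{weak}
Assume \eqref{geo} and
\[
0\le\alpha\le\tfrac13,\qquad\liminf_{n\to+\infty}\lambda_n>0,\qquad
\lim_{n\to+\infty}\beta_n=+\infty .
\]
Then $\{x_n\}$ converges weakly to a point of $S$.
\end{theo}

\begin{proof}
Put $r_n:=(x_{n+1}-y_n)/\lambda_n=(d_{n+1}-\alpha d_n)/\lambda_n$. By
monotonicity, \eqref{algo} implies
\begin{equation}\label{test}
\beta_nf(y,x_{n+1})+g(y,x_{n+1})\le\langle r_n,\,y-x_{n+1}\rangle,
\quad\forall y\in K.
\end{equation}
By Corollary~\ref{cor}, $\{x_n\}$ is bounded and $r_n\to0$. Let
$x_{n+1}\rightharpoonup\bar x\in K$ along a subsequence. The limits in Steps~1
and~2 are taken along it.

\emph{Step 1: $\bar x\in S_f$.} Fix $y\in K$. By weak lower semicontinuity,
$g(y,x_{n+1})$ is bounded below along the subsequence. Divide \eqref{test} by
$\beta_n$. Since $\beta_n\to+\infty$ and $r_n/\beta_n\to0$, we get
$f(y,\bar x)\le\liminf f(y,x_{n+1})\le0$. Now apply \eqref{dual}.

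\emph{Step 2: $\bar x\in S$.} For $y\in S_f$, the first term of \eqref{test} is
nonnegative, so $g(y,\bar x)\le\liminf g(y,x_{n+1})\le0$. Now apply
Lemma~\ref{minty} to $g$ with $C=S_f$.

\emph{Step 3: the weak cluster point is unique.} This is Opial's argument
\cite{Opi}. Any two weak cluster points $u,v$ lie in $S$, so
\[
2\langle x_n,v-u\rangle=\|x_n-u\|^2-\|x_n-v\|^2+\|v\|^2-\|u\|^2
\]
converges by Corollary~\ref{cor}. Hence
$\langle u,v-u\rangle=\langle v,v-u\rangle$, that is, $u=v$. A bounded sequence
with a single weak cluster point converges weakly to it.
\end{proof}

\begin{rem}
The introduction of \cite{BMRT} describes a version of the theorem with a
nondecreasing sequence of inertial parameters $\alpha_n$ satisfying
$\sup_n\alpha_n<\frac13$. Our proof adapts to every nondecreasing sequence in
$[0,\frac13]$. Unless $\alpha_n\equiv0$, we may discard finitely many terms and
suppose $\alpha_1>0$. Write \eqref{key} with $\alpha=\alpha_n$ and divide by
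$\alpha_n$. Since $1/\alpha_n$ is nonincreasing,
\[
\widetilde E_{n+1}+\|d_{n+1}-d_n\|^2\le\widetilde E_n+\frac{\varepsilon_n}{\alpha_1},
\qquad
\widetilde E_n:=\Bigl(\frac1{\alpha_n}-2\Bigr)\|x_n-u\|^2+\|x_n+d_n-u\|^2 .
\]
As in the case $\alpha=\frac13$ of Corollary~\ref{cor}, it follows that
$d_n\to0$ and that $\|x_n-u\|^2/\alpha_n$ converges. Hence $\|x_n-u\|$ converges,
and Steps~1--3 are unchanged.
\end{rem}

\subsection{Strong convergence analysis}

We now suppose that $\rho>0$. If $u,v\in S$, then
$0\le g(u,v)+g(v,u)\le-\rho\|u-v\|^2$. Thus $S$ consists of a single point $u$.

\subsubsection{Strong convergence with condition \eqref{geo}}

For $\alpha<\frac13$, the next statement is \cite[Theorem 2]{BMT}.

\begin{theo}\label{strong1}
Assume \eqref{geo}. If $g$ is strongly monotone, $0\le\alpha\le\frac13$ and
$\sum_n\lambda_n=+\infty$, then $\{x_n\}$ converges strongly to the unique
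solution $u$ of $(BEP)$.
\end{theo}

\begin{proof}
Summing \eqref{key} gives
$2\rho\sum_n\lambda_n\|x_{n+1}-u\|^2\le E_1+\sum_n\varepsilon_n<+\infty$. The
limit of $\|x_n-u\|$, which exists by Corollary~\ref{cor}, must therefore be
zero.
\end{proof}

\subsubsection{Strong convergence without condition \eqref{geo}}

In \cite[Theorem 3]{BMT} it is assumed that $0\le\alpha<\frac13$,
$\lambda_n\to0$, $\sum_n\lambda_n=+\infty$, $\beta_n\to+\infty$ and
$\liminf\lambda_n\beta_n>0$. These conditions imply the ones below. The device of
looking only at the steps where the energy barely decreases is taken from
Maing\'e \cite{Mai} and from Saejung and Yotkaew \cite{SY}. No preliminary proof
of boundedness is needed.

\begin{theo}\label{strong2}
Assume that $g$ is strongly monotone and that
\[
0\le\alpha<\tfrac13,\qquad\sup_n\lambda_n<+\infty,\qquad
\sum_{n=1}^{+\infty}\lambda_n=+\infty,\qquad
\lim_{n\to+\infty}\lambda_n\beta_n^2=+\infty .
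\]
Then $\{x_n\}$ converges strongly to the unique solution $u$ of $(BEP)$.
\end{theo}

\begin{proof}
The hypotheses imply $\beta_n\to+\infty$. Since $f(x_{n+1},u)\le0$, the first
inequality in \eqref{key} gives
\begin{equation}\label{slope}
\frac{D_n}{\lambda_n}+2\rho\|x_{n+1}-u\|^2+2g(u,x_{n+1})
\le t_n:=\frac{E_n-E_{n+1}}{\lambda_n}.
\end{equation}

\emph{Step 1: if $\limsup_{n\in I}t_n\le0$ for an infinite set of indices $I$,
then $E_{n+1}\to0$ along $I$.}
By \eqref{mult}, $g(u,x_{n+1})\ge-\|p\|\,\|x_{n+1}-u\|$. So \eqref{slope} shows
that $x_{n+1}$ and $D_n/\lambda_n$ are bounded on $I$. As
$\lambda_nr_n=(1-\alpha)d_{n+1}+\alpha(d_{n+1}-d_n)$, the convexity of
$\|\cdot\|^2$ gives $\|\lambda_nr_n\|^2\le D_n/(1-3\alpha)$. Therefore
\[
\Bigl\|\frac{r_n}{\beta_n}\Bigr\|^2
\le\frac1{1-3\alpha}\cdot\frac{D_n}{\lambda_n}\cdot\frac1{\lambda_n\beta_n^2}
\longrightarrow0\quad\text{along }I.
\]
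Step~1 of the proof of Theorem~\ref{weak} used only \eqref{test},
$\beta_n\to+\infty$ and $r_n/\beta_n\to0$. Hence every weak cluster point
$\bar x$ of $\{x_{n+1}\}_{n\in I}$ lies in $S_f$, and so satisfies
$g(u,\bar x)\ge0$. By boundedness and weak lower semicontinuity,
$\liminf_{n\in I}g(u,x_{n+1})\ge0$. Now \eqref{slope} forces $x_{n+1}\to u$ and
$D_n/\lambda_n\to0$ along $I$. Since $\{\lambda_n\}$ is bounded and
$\alpha<\frac13$, we get $d_{n+1}\to0$, and thus $E_{n+1}\to0$, along $I$.

\emph{Step 2: $E_n\to0$.} The partial sums of $\sum_n\lambda_nt_n$ are at most
$E_1$, while $\sum_n\lambda_n=+\infty$. Hence $\liminf t_n\le0$, and Step~1 gives
$\liminf E_n=0$.

Fix $\eta>0$. The set $\{n:t_n<0\}$ is either finite or covered by Step~1, so
$E_{n+1}\le\max\{E_n,\eta\}$ for all $n$ beyond some $N$. Choose $m>N$ with
$E_m\le\eta$. By induction, $E_n\le\eta$ for all $n\ge m$. We conclude that
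$\|x_n-u\|^2\le3E_n\to0$.
\end{proof}

\section{Application to a saddle point problem}

The simplest bilinear saddle point problem shows that Theorem~\ref{weak} fails
for every $\alpha\in(\frac13,1]$. Plane rotations are the usual test for such
bounds; Cortild and Peypouquet \cite[Section 3.2]{CP} use them for inertial
Krasnoselskii--Mann iterations.

\begin{expl}
Let $H=K=\R^2$, identified with $\mathbb C$, and let $L(s,t)=st$. For $x=s+it$
and $y=s'+it'$, take
\[
f(x,y)=0,\qquad g(x,y)=L(s',t)-L(s,t')=\langle-ix,\,y-x\rangle .
\]
Then $S_f=H$ and $S=\{0\}$, and the standing assumptions on $f$ and $g$ hold.
Condition \eqref{geo} holds as well, because $N_{S_f}(u)=\{0\}$ and so
$\varepsilon_n=0$. With $\lambda_n=\lambda$ and $\beta_n=n$, the iteration
\eqref{algo} becomes
\[
x_{n+1}-(1+\alpha)x_n+\alpha x_{n-1}=i\lambda x_{n+1}.
\]
For $\frac13<\alpha\le1$, choose $\theta\in(0,\frac\pi2]$ with
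$2\alpha\cos\theta=1-\alpha$, and put $\lambda:=2\alpha\sin\theta>0$. Then
\[
1-(1+\alpha)e^{-i\theta}+\alpha e^{-2i\theta}
=(1-\cos\theta)(1-\alpha-2\alpha\cos\theta)
+i\sin\theta\,(1+\alpha-2\alpha\cos\theta)=i\lambda .
\]
Hence $x_n=e^{in\theta}$ is generated by $(IPA)$. This sequence does not converge,
since $|x_{n+1}-x_n|=|e^{i\theta}-1|>0$ for all $n$.
\end{expl}

\section{Concluding remark}

The three convergence theorems of \cite{BMT} follow from the identity of
Lemma~\ref{identity}, together with the classical arguments of Minty and Opial.
The multiplier $p$ and the Fitzpatrick transform enter as they do in
\cite{BMT}, following \cite{ACP,CR}; the simplification lies mainly in the
treatment of inertia. The decomposition \eqref{split} also explains the constant
$\frac13$. It is the value of $\alpha$ at which the inertial method becomes BDF2,
and it is the largest value for which Theorem~\ref{weak} is true.

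\end{document}
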